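# Exhaustive Search Has the Optimal Exponent under ETH when Sorting a Given Set of Inputs (and when Testing Subsumption)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Computer searches for optimal sorting networks repeatedly solve two subproblems: sorting a given set of binary sequences with as few comparators or layers as possible, and deciding whether one network subsumes another. On $n$ channels, exhaustive search solves the first in time $2^{O(n\log^2 n)}$ and the second in time $2^{O(n\log n)}$. We prove that both exponents are optimal up to constant factors, assuming the Exponential Time Hypothesis (ETH). The first lower bound holds for size and for depth, already for explicitly listed sets of $O(n^2\log n)$ sequences. It concerns arbitrary sets, and makes no claim about the set of all inputs or about output sets of prefixes. The proof forces every network within the size bound to follow a butterfly pattern in which $\Omega(n\log n)$ comparators each retain $\Omega(\log n)$ bits of freedom, and then encodes a formula in these bits.

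## 1 Introduction

A sorting network fixes its comparisons before it sees the data. Its minimum size $S(n)$ is known only for small $n$, and recent progress has come from computer search. Codish, Cruz-Filipe, Frank and Schneider-Kamp [4] determined $S(9)$ and $S(10)$, and Harder [8] determined $S(11)$ and $S(12)$. Bundala and Závodný [3] settled the optimal depth up to 16 channels.

Two subproblems recur in this work. The first is to decide whether a given set $X\subseteq\{0,1\}^n$ can be sorted with $k$ comparators, or with $d$ layers. A SAT encoding asks this question when it is restricted to selected inputs, as with the windows of [3, 4] or the accumulated counterexamples of [6]. Harder's dynamic program is a recursion on the minimum size for a set $X$. The second subproblem is the subsumption test, on which the generate-and-prune method of [4] rests.

The cost of these searches grows very quickly, and one would like to know how much of it is avoidable. Since $O(n\log n)$ comparators always suffice [1], enumerating all candidate networks takes time $2^{O(n\log^2n)}$. Symmetry breaking, dynamic programming and clause learning all do much better on small instances. We show that, in the worst case and under ETH, no method improves the order of this exponent.

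**Theorem 1.** *Given an explicitly listed set $X\subseteq\{0,1\}^n$ and an integer $k$, deciding whether some comparator network of size at most $k$ sorts every element of $X$ is NP-complete. It can be done in time $2^{O(n\log^2 n)}$. Assuming ETH, there is an $\varepsilon>0$ such that it cannot be done in time $O(2^{\varepsilon n\log^2 n})$, even when $|X|=O(n^2\log n)$. The same statements hold for depth in place of size.*

Thus, under ETH, the problem cannot be solved in time polynomial in $2^n$, or even in $n!$. The authors of [4] ask whether optimal size is harder than optimal depth. For arbitrary sets of inputs, and at the precision of Theorem 1, the two are equally hard.

**Theorem 2.** *Subsumption between two comparator networks with $n$ channels and $O(n^2)$ comparators can be decided in time $2^{O(n\log n)}$. Assuming ETH, it cannot be decided in time $2^{o(n\log n)}$, even when both output sets are supplied.*

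Theorem 1 is the main result. Theorem 2 follows by a short reduction from the lower bound of Cygan et al. [5] for subgraph isomorphism.

Among earlier results, verifying a sorting network is coNP-complete [14]. Marinov and Gregg [12] showed that the isomorphism problem underlying subsumption is complete for graph isomorphism, and Frăsinaru and Răschip [7] gave a subsumption test that is faster in practice. The closest relative of Theorem 1 that we know is Ilango's ETH-hardness proof for minimizing circuits of partial functions [9], in which an optimal circuit of linear size encodes one permutation. Storing $\Omega(\log n)$ bits in each entry of a permutation is a standard source of $2^{\Omega(n\log n)}$ bounds [5, 11].

To gain a second logarithm we need sets $X$ whose optimum is superlinear and exactly controlled, but whose candidate networks still have $\Omega(n\log^2n)$ bits of freedom. We control the optimum by counting paths, a method introduced for merging networks [15, 13]. We obtain the freedom by replacing each channel of a butterfly, the wiring of Batcher's bitonic merger [2], with a bundle of channels. An ordinary butterfly splits into independent halves, so choices made in different halves cannot be checked against each other. We therefore use butterflies that process their coordinates in two different orders.

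Section 2 fixes notation and Section 3 describes the networks. Section 4 gives inputs that force their shape, and Section 5 encodes a formula in them. Section 6 treats subsumption, and Section 7 concludes.

## 2 Preliminaries on comparator networks

A *comparator* $(i,j)$, with $i<j$, places the smaller of the values on channels $i$ and $j$ on channel $i$, and the larger on channel $j$. A *comparator network* is a sequence of comparators, and its *size* is their number. A *layer* is a set of comparators on disjoint channels, and the *depth* is the least number of layers into which the network can be arranged. A *wire* is a segment of a channel between consecutive comparators, or before the first or after the last one.

We write $\mathsf{outputs}(C)$ for the set of outputs of $C$ on binary inputs. Following [4], $C_a$ *subsumes* $C_b$ if $\pi(\mathsf{outputs}(C_a))\subseteq\mathsf{outputs}(C_b)$ for some permutation $\pi$ of the channels.

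We also use inputs over larger ordered sets. The *threshold* of such an input at $w$ replaces the entries that are at least $w$ by 1 and the others by 0. Comparators commute with this operation, so a network sorts an input if and only if it sorts all its thresholds. To put such an input in $X$ means to put all its thresholds in $X$.

We rely on three published results.

- There are sorting networks of depth $O(\log n)$ [1].
- ETH implies that, for some $\varepsilon>0$, satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $O(2^{\varepsilon m})$ [10].
- ETH implies that deciding whether a graph is isomorphic to a subgraph of a given $r$-vertex graph cannot be done in time $2^{o(r\log r)}$ [5].

## 3 The lifted butterfly

Fix a positive multiple $h$ of 3, and put
$$H=4h,\qquad D=H+4,\qquad f=2^{2h},\qquad n=2^Df=2^{6h+4},\qquad k=nD/2 .$$

### 3.1 Vertices and their order

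A *vertex* is an element $v=(p,t)$ of $\{0,1\}^D$. Its first $H$ coordinates form its *position* $p$, and its last four form its *tail* $t=t_1t_2t_3t_4$. We write $p_E$ for coordinates $2h+1,\dots,4h$ of $p$, and $e_j$ for the $j$th unit vector.

There are two *schedules* for the coordinates:
$$\text{schedule }0:\ 1,2,\dots,D;\qquad\quad \text{schedule }1:\ h+1,\dots,2h,\ 1,\dots,h,\ 2h+1,\dots,D .$$
A vertex follows schedule $t_3$.

We order the vertices first by position and then by tail, as follows.

- Positions are compared by their number of ones. If this is equal and they differ in coordinate $H$, the one with $p_H=0$ is larger. If it is equal and both have $p_H=z$, they are compared lexicographically, reading the coordinates in schedule $z$.
- Tails are compared by the weight $2t_1+2t_2+t_3+t_4$, and then lexicographically.

Changing a 0 to a 1 always increases a vertex. The rules for ties are chosen to give the next lemma.

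**Lemma 1.** *Let $j$ be the $\ell$th coordinate of schedule $z$, where $\ell\le H+1$. Call the preceding coordinates of that schedule* earlier*, and let $R$ be the set of vertices with prescribed values on them.*

1. *If $\delta\notin\{0,e_j\}$ vanishes on the earlier coordinates, then for some $w\in R$ the vertex $w\oplus\delta$ lies strictly between $w$ and $w\oplus e_j$.*
2. *Some $w\in R$ with $w_j=0$ satisfies $w\oplus e_i>w\oplus e_j$ for every earlier $i$ with $w_i=0$.*

*Proof.* (1) We may assume $\delta_j=0$, since adding $e_j$ to both $\delta$ and $w$ preserves the assertion. It suffices to find $r\in R$ with $r_j=0$ such that
$$r<r\oplus\delta\oplus e_j\qquad\text{and}\qquad r\oplus\delta<r\oplus e_j. \tag{1}$$
The smaller $w$ of $r$ and $r\oplus\delta$ then satisfies $w<w\oplus\delta<w\oplus e_j$.

Suppose $j\le H$, and let $\delta$ have $m$ ones among the position coordinates. If $m=0$, any $r$ will do. Otherwise $j\ne H$, and we give $r$ exactly $\lfloor m/2\rfloor$ ones among these $m$ coordinates. Counting ones gives (1), except that the second comparison is a tie when $m$ is odd. If $\delta_H=1$, we choose $r_H=0$, and $r\oplus e_j$ wins the tie by coordinate $H$. If $\delta_H=0$, we choose $r_H=z$, and $r\oplus e_j$ wins it lexicographically.

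Suppose $j=H+1$. Give $r$ the alternating values $0,1,0$ along the support of $\delta$. The tail weight of $r\oplus\delta$ exceeds that of $r$ by 0, 1 or 2. Coordinate $j$ has weight 2 and wins ties, so (1) holds.

(2) If $j<H$, choose $w_H=z$, so that the comparison is lexicographic in schedule $z$. If $j=H$, then $w\oplus e_i$ wins by coordinate $H$. If $j=H+1$, it has the larger position. ∎

### 3.2 Lifts and names

The *base network* has one channel for each vertex, and $D$ layers. Layer $\ell$ joins $v$ to $v\oplus e_j$, where $j$ is the $\ell$th coordinate in the schedule of $v$. This is well defined: the two endpoints follow the same schedule unless $j=H+3$, where the schedules agree.

The *$\ell$-block* of $v$ consists of the vertices that agree with $v$ outside the first $\ell$ coordinates of its schedule. We call those coordinates *free*. They are the same for all members of the block. The first $\ell$ layers act on each $\ell$-block separately, and contain exactly one path from any member of the block to any member.

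Now give each vertex a *bundle* of $f$ consecutive channels, arranging the bundles in the order of the vertices. A *lift* replaces every base comparator by $f$ comparators forming a perfect matching between its two bundles. Every lift has size $k$ and depth $D$.

To describe lifts, we designate one input of every base comparator as *leading*. In layers $2,\dots,h$, for a comparator in coordinate $j$, this is the endpoint with $v_j=v_{j-1}$. In all other layers it is the endpoint with $v_j=0$.

The wires of each bundle have distinct *names* in $F=\{0,1\}^{2h}$. Input wires are named in their natural order, and both outputs of a comparator inherit the name of its leading input. The matching at a base comparator $c$ is then a permutation $\sigma_c$ of $F$: the leading wire named $u$ meets the other wire named $\sigma_c(u)$. Every choice of these permutations defines a lift.

We need two kinds of paths along which names do not change.

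- Going backwards from any bundle, at any stage, through leading inputs, we reach an input bundle. We call it the *source*.
- Every base comparator in layers $1,\dots,h$ has a *leading path* to the end of layer $h$, which enters each later comparator by its leading input. Indeed, the two outputs of a comparator in coordinate $j$ differ only in that coordinate, so exactly one has $v_{j+1}=v_j$.

### 3.3 Routing the contents of bundles

For $\alpha\in\{0,1\}^D$, let $\alpha_\ell(v)$ be $\alpha$ with the first $\ell$ coordinates in the schedule of $v$ set to zero.

**Lemma 2.** *Let $Q$ be an $\ell$-block, and let $g$ assign a vector of $f$ values to each vertex of $Q$. Suppose that no entry of $g(v)$ exceeds any entry of $g(v\oplus e_i)$ whenever $i$ is free and $v_i=0$. Let $\alpha$ be supported on the free coordinates, and feed each bundle $v\in Q$ with $g(v\oplus\alpha)$.*

*Then, in every lift, bundle $v$ holds $g(v\oplus\alpha_r(v))$ after $r\le\ell$ layers, up to renaming. In particular, $g(v)$ travels along the base path from $v\oplus\alpha$ to $v$.*

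*Proof.* We use induction on $r$. Let a base comparator in layer $r+1$ join $v$ and $v\oplus e_i$, where $v_i=0$, and put $w=v\oplus\alpha_{r+1}(v)$. Then $w_i=0$, and the two bundles hold $g(w)$ and $g(w\oplus e_i)$ in some order. Whatever the matching, the minimum outputs receive $g(w)$ and the maximum outputs receive $g(w\oplus e_i)$. ∎

The renaming is explicit. A vector $\varphi$, indexed by names, is unchanged when it enters $c$ by the leading input. It becomes $\varphi\circ\sigma_c$ when it enters by the other input.

## 4 Forcing the shape of the network

### 4.1 Shift tests

For $\alpha\in\{0,1\}^D$, let $x^\alpha$ be the input that places the value $v\oplus\alpha$ on every channel of bundle $v$. By Lemma 2, in any lift this bundle holds $v\oplus\alpha_\ell(v)$ after $\ell$ layers. Hence every lift sorts $x^\alpha$.

Let $c$ be a base comparator in layer $\ell\le H+1$, with coordinate $j$ and $\ell$-block $Q$. Let $x^{\alpha,c}$ agree with $x^{\alpha\oplus e_j}$ on $Q$ and with $x^\alpha$ elsewhere. After $\ell$ layers of a lift, $x^{\alpha,c}$ and $x^\alpha$ give the same state. So every lift sorts $x^{\alpha,c}$ too.

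We call all these inputs *shift tests*. Together they have $O(D2^{3D})=O(n^2\log n)$ thresholds.

**Lemma 3.** *Let $M$ be any network of size at most $k$ that sorts the shift tests. Then $M$ consists of $D$ full layers, and its first $H+1$ layers are those of a lift. A wire in bundle $v$ after layer $H+1$ is connected only to output bundles that agree with $v$ in coordinates $1,\dots,H+1$.*

*Proof.* Trace each value through $M$, with the convention that equal values are not exchanged. In every shift test, a value $w$ must end in bundle $w$.

Fix an input channel. In the tests $x^\alpha$ it receives all $2^D$ values, so we obtain $2^D$ paths to distinct output bundles. Their sequences of minimum and maximum choices form a prefix-free binary code. By Kraft's inequality and convexity, their average length is at least $D$, with equality only if all have length $D$.

In each test, the lengths of the $n$ traced paths sum to twice the size of $M$, which is at most $nD$. Equality therefore holds for every input channel. The code then contains every word of length $D$, so the traced paths are all the paths from that channel to the outputs.

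It follows that every path from an input to an output has $D$ comparators. A comparator that is $\ell$th on one of its channels is thus $\ell$th on the other, and $M$ consists of $D$ full layers. It also follows that each input channel has exactly one path to each output bundle.

For a wire $\omega$, let $R(\omega)$ be the set of output bundles reachable from it. Since all paths are traced, $R(\omega)$ is exactly the set of values that $\omega$ carries in the tests $x^\alpha$. The two inputs of a comparator have equal sets. Its two outputs have disjoint sets, by uniqueness of paths. Consequently:

> $(*)$ In all shift tests, a value entering a given comparator determines the output by which it leaves.

Suppose that the first $\ell-1$ layers are those of a lift, where $\ell\le H+1$. For a wire in bundle $v$ at this stage, the reachable set $R$ consists of the vertices that agree with $v$ on the first $\ell-1$ coordinates of its schedule. Let $c$ be the base comparator at $v$ in layer $\ell$, and let $j$ be its coordinate.

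Suppose that layer $\ell$ of $M$ joins this wire to one in bundle $v'$. Their reachable sets are equal, so the same coordinates are fixed for both, and $\delta=v\oplus v'$ vanishes on them. In the tests $x^\alpha$ the two wires hold $w$ and $w\oplus\delta$, with $w$ ranging over $R$. By $(*)$, $\delta\ne0$.

If $\delta\ne e_j$, then $v'$ is outside the $\ell$-block of $v$. In $x^{\alpha,c}$ the wires therefore hold $w\oplus e_j$ and $w\oplus\delta$. Choose $w$ by Lemma 1(1). The value $w\oplus\delta$ is the minimum in one of the two tests and the maximum in the other, contradicting $(*)$.

Hence $\delta=e_j$, which completes the induction. The last assertion is the description of $R(\omega)$ after $H+1$ layers. ∎

In particular, the names and the permutations $\sigma_c$ are defined for the first $H+1$ layers of $M$.

### 4.2 Calibration tests

We leave the matchings in the first $h$ layers free and fix those in the following layers.

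**Lemma 4.** *For every base comparator $c$ in layers $h+1,\dots,H+1$ and every name $u$, one can construct a binary input with two properties. Every lift with $\sigma_c(u)=u$ sorts it. If a network $M$ as in Lemma 3 sorts it, then $\sigma_c(u)=u$ in $M$.*

*Proof.* Let $c$ lie in layer $\ell$ and join $v$ to $v'=v\oplus e_j$, where $v_j=0$. Its $\ell$-block $Q$ is the union of the $(\ell-1)$-blocks $Q_0\ni v$ and $Q_1\ni v'$. Use Lemma 1(2) to choose $w$ agreeing with $v$ on the earlier coordinates, and put $\alpha=v\oplus w$.

Let $y$ be the threshold of $x^\alpha$ at $w\oplus e_j$. It is 0 on bundle $v$ and 1 on bundle $v'$. Since $\alpha$ vanishes on the free coordinates of $Q$, the first $\ell$ layers leave $y$ unchanged on $Q$.

Let $g$ agree with $y$ on $Q$, except that $g(v)$ has a single 1, at name $u$, and $g(v')$ has a single 0, at name $u$. Along the earlier coordinates, the lower neighbours of $v$ and $v'$ hold 0 and their upper neighbours hold 1. For the upper neighbours of $v$ this follows from the choice of $w$, and for the others it is immediate.

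Lemma 2 therefore applies to $Q_0$ and $Q_1$ separately. Choose the two shifts so that $g(v)$ and $g(v')$ start at the sources of the corresponding inputs of $c$. Outside $Q$, use $y$. This defines the test. It has as many ones as $y$, and after $\ell-1$ layers the block $Q$ holds $g$, with the names in $g(v)$ and $g(v')$ unchanged.

If $\sigma_c(u)=u$, every comparator over $c$ receives one 0 and one 1. The state after layer $\ell$ is then the same as for $y$, so a lift sorts the test.

If $\sigma_c(u)\ne u$ in $M$, then a 1 leaves $c$ by a minimum output, which does not happen for $y$. Every other base comparator in coordinate $j$ receives the same values as for $y$: those in $Q$ by construction, and the others because they cannot be reached from the inputs in $Q$. Each value passes exactly one comparator in coordinate $j$, and by Lemma 3 this determines coordinate $j$ of its final bundle. The test thus puts more ones than $y$ into the bundles whose $j$th coordinate is 0. Since $M$ sorts $y$, and both inputs have the same number of ones, $M$ does not sort the test. ∎

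We call these inputs *calibration tests*. There are at most $k$ of them.

## 5 Encoding a formula

The *slice* $t$ is the set of vertices with tail $t$. The first $H$ layers act on the sixteen slices separately. Call a base comparator in layers $1,\dots,h$ *left* if it lies in slice 0000, and *right* if it lies in slice 0010. Its *twin* is the corresponding comparator in slice 0100 or 0110, respectively.

A lift is *regular* if it satisfies the following conditions.

- Each left or right comparator has the same permutation as its twin.
- In layer $H+3$, each comparator at position $p$ has $\sigma_c(u)=u\oplus p_E$.
- All other permutations after layer $h$ are the identity.

A regular lift sorts all shift tests and calibration tests.

### 5.1 Comparing two entries

One further input can compare an arbitrary bit of a left entry with an arbitrary bit of a right entry.

**Lemma 5.** *Let $c$ be a left comparator and $c'$ a right comparator. Let $u,u'\in F$ and $\varphi,\varphi':F\to\{0,1\}$, and consider the condition*
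$$\varphi(\sigma_c(u))\ne\varphi'(\sigma_{c'}(u')). \tag{2}$$
*One can construct a binary input such that:*

1. *every network of size at most $k$ that sorts it, the shift tests and the calibration tests satisfies (2);*
2. *every regular lift satisfying (2) sorts it.*

*Proof.* Choose a position $p$ as follows. Take coordinates $1,\dots,h$ from the end of a leading path of $c$. Take coordinates $h+1,\dots,2h$ from the end of a leading path of $c'$. Put $p_E=u\oplus u'$. Since $c$ and $c'$ follow different schedules, each of these leading paths continues to position $p$ within its slice.

Apply Lemma 2 in each slice, with $\ell=H$. Let $g$ be all zeros at positions below $p$ and all ones at positions above $p$. At position $p$, define $g$ by the following table, in which $\chi_u$ is the indicator of the name $u$.

| | $t_1t_2=00$ | $t_1t_2=01$ | $t_1t_2=10$ | $t_1t_2=11$ |
|---|---|---|---|---|
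| $t_3t_4=00$ | $\varphi$ | $1-\varphi$ | $\chi_u$ | $0$ |
| $t_3t_4=10$ | $\varphi'$ | $1-\varphi'$ | $\chi_{u'}$ | $0$ |
| $t_3t_4=01$ | $0$ | $1$ | $1-\chi_u$ | $0$ |
| $t_3t_4=11$ | $1$ | $0$ | $1-\chi_{u'}$ | $0$ |

Choose the shifts so that $\varphi$ and $\varphi'$ start at the sources of the non-leading inputs of $c$ and $c'$. Start $1-\varphi$ and $1-\varphi'$ at the corresponding sources for the twins. Start every other entry at the source of its destination bundle after layer $H$. This defines the test.

In both parts of the lemma, the permutations in layers $h+1,\dots,H+1$ are the identity. By uniqueness of paths, $\varphi$ passes through $c$, follows the leading path, and continues to $p$. It is renamed only at $c$, so it arrives as $\varphi\circ\sigma_c$. The same reasoning applies to $c'$ and to the twins. The other twelve entries arrive unchanged.

The table contains $6f$ ones. At position $p$, a sorted output therefore has ones exactly in the six bundles with the largest tails,
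$$T=\{0111,\ 1011,\ 1100,\ 1101,\ 1110,\ 1111\}.$$

(1) Layer $H+1$ compares the first column of the table with the third, and the second with the fourth, joining equal names. The number of ones that it sends to bundles at position $p$ with $t_1=0$ is
$$\varphi(\sigma_c(u))+\varphi'(\sigma_{c'}(u'))+(f-1).$$
By Lemma 3, this is also the number of ones in those bundles at the output. A sorted output has $f$ ones there, in bundle 0111. This gives (2).

(2) At position $p$, the last four layers of a regular lift form $f$ disjoint copies of a butterfly on sixteen channels. Copy $r$ uses the wires named $r$ in slices with $t_3=0$, and those named $r\oplus p_E$ in slices with $t_3=1$. Each copy has two halves, distinguished by $t_4$. In the layout of the table, each half receives two rows of the form
$$(\beta,\ 1-\beta,\ \kappa,\ 0),\qquad(\gamma,\ 1-\gamma,\ \kappa,\ 0).$$
We compute the effect of the next three layers, viewing the result as a Boolean function of $t_1,t_2,t_3$.

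- If $\kappa=0$, the first layer moves both complementary pairs to $t_1=1$, and the second sorts them. The result is $t_1\wedge t_2$, whatever $\beta$ and $\gamma$ are.
- If $\kappa=1$, two layers produce the rows $(0,\beta,1-\beta,1)$ and $(0,\gamma,1-\gamma,1)$. When $\beta\ne\gamma$, the third turns them into $(0,0,0,1)$ and $(0,1,1,1)$. The result is $\operatorname{maj}(t_1,t_2,t_3)$.

In every copy, one half has $\kappa=0$, and the other has $\kappa=1$ and $\beta\ne\gamma$. For copy $u$, the latter is the half $t_4=0$, by (2). For every other copy it is the half $t_4=1$, where $(\beta,\gamma)=(0,1)$.

Since $t_1\wedge t_2\le\operatorname{maj}(t_1,t_2,t_3)$, the last layer puts the first function at $t_4=0$ and the second at $t_4=1$. This is the indicator of $T$. All other positions are constant, so the output is sorted. ∎

### 5.2 Storing bits in a permutation

The entries of a permutation must be distinct, but they can still carry independent data. Let $K$ be the field with $q=2^h$ elements, identified with $\{0,1\}^h$, and identify $F$ with $K\times K$. Call a name $u=(\lambda,\mu)$ *active* if the first bit of $\mu$ is 0, and define
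$$\operatorname{val}_u(x,y)=y+\lambda x .$$

**Lemma 6.** *For any prescribed values $a_u\in K$, one for each active name, some permutation $\sigma$ of $F$ satisfies $\operatorname{val}_u(\sigma(u))=a_u$ for all active $u$.*

*Proof.* Each active name asks for a point on a line in $K^2$. A line is requested by at most $q/2$ names, since its slope determines $\lambda$, and there are $q^2/2$ active names in all.

Consider a set of names requesting $r$ distinct lines, and put $s=\min(r,q)$. The set has at most $sq/2$ members. Any $s$ distinct lines cover at least $sq-\binom s2\ge sq/2$ points. By Hall's theorem the requests can be met by distinct points. Extend this injection to a permutation. ∎

A *cell* is a pair $(c,u)$, where $c$ is left or right and $u$ is active. Its *content* is the $h$-bit string $\operatorname{val}_u(\sigma_c(u))$. Each side has
$$h\cdot 2^{H-1}\cdot f/2=h\,2^{6h-2}$$
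cells, and Lemma 6 allows all their contents to be chosen independently.

### 5.3 Proving Theorem 1

For the upper bounds, it suffices by [1] to enumerate the networks with $O(n\log n)$ comparators, or with $O(\log n)$ layers. In either case there are $2^{O(n\log^2n)}$ candidates, each to be run on at most $2^n$ inputs. A candidate is also a certificate of polynomial length, so both problems are in NP.

For the lower bounds, let $\Phi$ be a 3-CNF formula with $m$ nonempty clauses, and hence at most $3m$ variables. Take the least positive multiple $h$ of 3 with $h^22^{6h-2}\ge3m$. Then $n\log^2n=\Theta(m)$.

Give each variable its own bit in a left cell, and each clause its own three bits in a right cell. For each clause, fix a surjection from $\{0,1\}^3$ onto the satisfying assignments of its variables. The contents of the cells now specify a global assignment and, for each clause, a local satisfying assignment.

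Let $X$ contain the shift tests and the calibration tests. For every occurrence of a variable in a clause, add the input of Lemma 5 for the two cells concerned. Here $\varphi$ extracts the global value of the variable, and $\varphi'$ extracts the negation of its local value. Condition (2) says that the global and local values agree. The set $X$ has $O(n^2\log n)$ elements and can be constructed in polynomial time.

If $\Phi$ is satisfiable, fill the cells according to a satisfying assignment, using Lemma 6, and extend these permutations to a regular lift. By Lemmas 2, 4 and 5, this lift sorts $X$. It has size $k$ and depth $D$.

Conversely, suppose a network of size at most $k$ sorts $X$. Lemma 3 defines the contents of its cells. By Lemma 5, the global assignment agrees with every local one, so it satisfies $\Phi$. A network of depth at most $D$ has size at most $nD/2=k$, so the same conclusion holds for depth.

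Both problems are therefore NP-hard. An algorithm for either that runs in time $O(2^{\varepsilon n\log^2n})$ would decide $\Phi$ in time $2^{O(\varepsilon m)}\operatorname{poly}(m)$. For sufficiently small $\varepsilon$, this contradicts ETH. ∎

## 6 The test for subsumption

We now prove Theorem 2. The upper bound follows by computing both output sets and trying all $n!$ permutations.

For the lower bound, let $\Gamma$ be a directed graph in which every vertex has only outgoing or only incoming arcs. Number the vertices of the first kind before those of the second, and let $C_\Gamma$ have one comparator for each arc. Values on channels of the first kind only decrease, and those on channels of the second kind only increase. So every output satisfies $x_i\le x_j$ for each arc $i\to j$. Every vector satisfying these inequalities is left unchanged, and hence
$$\mathsf{outputs}(C_\Gamma)=\{x\in\{0,1\}^n : x_i\le x_j\text{ for every arc }i\to j\}.$$

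If $i\ne j$ and $i\to j$ is not an arc, the indicator of $i$ and its out-neighbours is an output with $x_i>x_j$. It follows that $C_\Gamma$ subsumes $C_{\Gamma'}$ if and only if some bijection of the vertices maps the arcs of $\Gamma'$ to arcs of $\Gamma$.

Given a graph $G$ on $\{1,\dots,r\}$, with $r\ge2$, construct $\widehat G$ as follows.

- Take four classes of vertices $(i,a)$, where $1\le i\le r$ and $1\le a\le4$.
- Add the arcs $(i,1)\to(i,2)\leftarrow(i,3)\to(i,4)$ for every $i$.
- Add $(i,1)\to(j,4)$ for every ordered pair of adjacent vertices $i,j$ of $G$.
- For each $a$, add a hub joined to all of class $a$ and to $ar$ new leaves. These arcs point towards the hub when $a$ is odd, and away from it when $a$ is even.

This graph has the required form and has $n=14r+4$ vertices. The hubs have degrees $2r,3r,4r,5r$, and all other degrees are at most $r+1$.

Let $P$ be a pattern graph, padded with isolated vertices to have $r$ vertices. A bijection mapping the arcs of $\widehat P$ to arcs of $\widehat G$ cannot decrease degrees. It therefore fixes each hub and preserves its neighbourhood. Class vertices have degree at least 2 and cannot map to leaves, so each class is preserved. The arcs in the second item force the same permutation on all four classes. The arcs in the third item show that this permutation embeds $P$ in $G$. Conversely, every such embedding gives a suitable bijection.

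Thus $C_{\widehat G}$ subsumes $C_{\widehat P}$ if and only if $P$ is isomorphic to a subgraph of $G$. Both output sets can be listed in time $2^{O(r)}$, so the lower bound follows from [5]. ∎

## 7 Conclusions

Assuming ETH, deciding whether a given set of binary inputs can be sorted within a given size or depth requires an exponent of order $n\log^2n$, and testing subsumption requires one of order $n\log n$. Exhaustive search attains both.

Theorem 1 does not give a lower bound for computing $S(n)$ itself, or for the case where $X$ is the entire output set of a prefix. These cases remain open. Under ETH, any algorithm that improves the order of the exponent for them must use a property of those particular sets.

## References

1. M. Ajtai, J. Komlós and E. Szemerédi. Sorting in $c\log n$ parallel steps. *Combinatorica* 3(1):1–19, 1983.
2. K. E. Batcher. Sorting networks and their applications. In *AFIPS Spring Joint Computer Conference*, pages 307–314, 1968.
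3. D. Bundala and J. Závodný. Optimal sorting networks. In *LATA 2014*, LNCS 8370, pages 236–247.
4. M. Codish, L. Cruz-Filipe, M. Frank and P. Schneider-Kamp. Twenty-five comparators is optimal when sorting nine inputs (and twenty-nine for ten). arXiv:1405.5754, 2014.
5. M. Cygan, F. V. Fomin, A. Golovnev, A. S. Kulikov, I. Mihajlin, J. Pachocki and A. Socała. Tight lower bounds on graph embedding problems. *J. ACM* 64(3), 2017.
6. T. Ehlers and M. Müller. Faster sorting networks for 17, 19 and 20 inputs. arXiv:1410.2736, 2014.
7. C. Frăsinaru and M. Răschip. An improved subsumption testing algorithm for the optimal-size sorting network problem. arXiv:1707.08725, 2017.
8. J. Harder. An answer to the Bose–Nelson sorting problem for 11 and 12 channels. arXiv:2012.04400, 2020.
9. R. Ilango. Constant depth formula and partial function versions of MCSP are hard. In *FOCS 2020*.
10. R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63(4):512–530, 2001.
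11. D. Lokshtanov, D. Marx and S. Saurabh. Slightly superexponential parameterized problems. *SIAM J. Comput.* 47(3):675–702, 2018.
12. M. Marinov and D. Gregg. On the GI-completeness of a sorting networks isomorphism. arXiv:1507.05841, 2015.
13. P. B. Miltersen, M. Paterson and J. Tarui. The asymptotic complexity of merging networks. *J. ACM* 43(1):147–165, 1996.
14. I. Parberry. On the computational complexity of optimal sorting network verification. In *PARLE 1991*, LNCS 505, pages 252–269.
15. A. C. Yao and F. F. Yao. Lower bounds on merging networks. *J. ACM* 23(3):566–571, 1976.
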